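# How large must a distance be to agree with Plotkin's *lgg*?

Claude

*Autonomous unpublished manuscript*

## Abstract

A pattern explains a distance when it covers the elements lying between the examples. Estruch, Ferri, Hernández-Orallo and Ramírez-Quintana showed that Plotkin's *lgg* does this for a known distance between atoms, but not for a known distance between clauses. We study what can be gained by changing the distance. Call a real-valued distance on subsumption classes *aligned* if the *lgg* of two elements is the most general element between them. Its *margin* is the least detour needed to visit an element which the *lgg* does not cover, so integer-valued aligned distances have margin at least 1. We bound the ratio between the diameter of the elements of size at most $n$ and the margin.

For atoms, with predicates of every arity, the optimal ratio is $n\log_2\log_2 n\pm O(n)$, whereas distances derived from a size function need $\Omega(n\log n)$. For clauses over a fixed function-free signature of six predicates, every aligned distance has ratio $2^{\Omega(n\log n)}$ for all large $n$ and $2^{2^{\Omega(n\log n)}}$ for infinitely many $n$. Over every finite signature, an integer-valued aligned distance achieves $2^{2^{O(n\log n)}}$.

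## 1 Introduction

A distance tells us that two structured objects are alike, and a generalisation tells us what they share. A learner which uses both needs them to agree. For instance, if $p(a,a,b)$ and $p(c,c,b)$ are summarised by $p(X,X,b)$, we would like this atom to lie on a shortest route between them. We would also like every shortest route to stay among its instances.

Estruch et al. [3, 4] formalised this agreement through minimal distance-based generalisation operators (*mg* operators). They proved that Plotkin's *lgg* [9] is an *mg* operator for the distance between atoms of [11]. They also gave three clauses showing that it is not even distance-based for the matching distance of [10]. Their remedy was to replace the *lgg*. The resulting operator ranges over all optimal matchings and cannot share variables between literals. This leaves the other remedy to be examined: keep the *lgg* and replace the distance.

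The established way of obtaining a distance from a generality order is to choose a size function $\sigma$ and put
$$d(x,y)=\sigma(x)+\sigma(y)-2\sigma(lgg(x,y)).\tag{1}$$
This construction comes from lattice theory [8, 1]. It underlies [11] and was developed for machine learning by De Raedt and Ramon [2]. On partitions it gives the Mirkin metric and Meilă's variation of information [7]. Distances which respect logical equivalence have also been proposed for conjunctive queries [12]. These works construct distances, or characterise them by axioms. We do not know of an earlier bound on how large the values of a distance must be if it is to agree with the *lgg*.

We prove such bounds without assuming (1) or any other formula. We consider all real-valued distances on subsumption classes for which the *lgg* is the most general element between two given ones. Since a distance can be rescaled, we measure it in units of its margin. For elements with at most $n$ symbols, we obtain the following.

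- **Atoms.** With predicates of every arity, the least possible diameter is $n\log\log n\pm O(n)$. Already on atoms whose arguments are variables, the distance of [11] needs order $n^2$, and every distance of the form (1) needs order $n\log n$.
- **Clauses.** Over a fixed function-free signature, the diameter is doubly exponential in $n\log n$ for infinitely many $n$. A construction matches this up to the constant in the top exponent. In particular, no integer-valued distance of this kind can be computed in polynomial time, even if subsumption tests are free.

Section 2 fixes the notation, and Section 3 defines alignment and margin. Sections 4 and 5 deal with atoms and clauses, respectively. Section 6 concludes. Four auxiliary propositions are proved in the Appendix.

## 2 Preliminaries

We write $x\le y$ when $x$ $\theta$-subsumes $y$, so smaller means more general. Elements which subsume each other are identified. As in [4], we add an artificial most general atom. Atoms and clauses then form meet-semilattices, with $x\wedge y=lgg(x,y)$ [9]. We put $[x,y]=\{z:x\le z\le y\}$.

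The *size* of an atom or clause is its number of occurrences of predicate, function, constant and variable symbols. The size of a class is the least size of its members. Logarithms are binary unless written $\ln$.

An atom is *flat* if all its arguments are variables. A flat atom with a given predicate of arity $N$ is determined by which arguments are equal. These atoms therefore form a copy of the lattice $\Pi_N$ of partitions of $N$ points. Finer partitions are more general, the *lgg* is the common refinement, and the least element $\hat0$ consists of singletons.

A *distance* is a real-valued metric. The *excess* of $z$ with respect to $x$ and $y$ is
$$\operatorname{exc}(x,y;z)=d(x,z)+d(z,y)-d(x,y).$$
We say that $z$ is *between* $x$ and $y$ if this is zero.

## 3 Aligned distances and their margin

**Definition 1 (Aligned distance)** A distance on a meet-semilattice $S$ is *aligned* if, for all $x,y\in S$:

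- (A1) $x\wedge y$ is between $x$ and $y$;
- (A2) every $z$ between $x$ and $y$ satisfies $x\wedge y\le z$.

The name is borrowed from the literature on partitions, where (A1) is called horizontal alignment [7, 13]. Condition (A2) alone says little, since the discrete metric satisfies it.

To relate this to *mg* operators, let a *pattern* be a set $p\subseteq S$, such as a logic program. Let $Set(p)$ consist of the elements subsumed by some member of $p$. As in Section 6 of [4], $p$ is *distance-based* for $x,y$ if $Set(p)$ contains everything between $x$ and $y$.

**Proposition 1** *A distance is aligned if and only if, for all $x,y$, the pattern $\{x\wedge y\}$ is distance-based and $Set(\{x\wedge y\})\subseteq Set(p)$ for every distance-based pattern $p$.*

**Proof 1** The first condition is (A2). Under (A1), every distance-based pattern covers $x\wedge y$, which gives the second. Conversely, apply the second condition to the set $p$ of all elements between $x$ and $y$. Some $z\in p$ satisfies $z\le x\wedge y$, and $z=x\wedge y$ by (A2). ∎

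Thus alignment makes the binary *lgg* an *mg* operator for every cost function which is monotone in $Set(p)$. If only finite patterns are allowed, the converse in Proposition 1 still holds whenever finitely many elements lie between any two. We do not impose the connectedness conditions of [4]. Our lower bounds do not need them, and we do not claim them for our constructions.

**Definition 2 (Margin and diameter)** For an aligned distance $d$, put
$$\gamma=\inf\{\operatorname{exc}(x,y;z):x\wedge y\not\le z\},$$
$$D(n)=\sup\{d(x,y):x,y\text{ have size at most }n\}.$$

An integer-valued aligned distance has $\gamma\ge1$. For real values, the margin measures tolerance to error. If distances are known with error less than $\gamma/6$, an uncovered element can still be told apart from one lying between the examples. The ratio $D(n)/\gamma$ does not depend on the scale, and we take it to be infinite when $\gamma=0$.

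## 4 Aligned distances for atoms

**Theorem 1**

*(a) Over every signature, there is an integer-valued aligned distance on atoms, computable in polynomial time, with $\gamma\ge2$ and $D(n)\le 2n\log\log n+68n$ for $n\ge2$.*

*(b) If the signature has predicates of every arity, every aligned distance on atoms satisfies $D(n)\ge\gamma\,(n-n^{1/3})(\log\log n-5)$ for $n\ge64$.*

The two parts are Propositions 3 and 4. We first show that size functions cannot give part (a).

### 4.1 Distances derived from a size function

Given an aligned distance on $\Pi_N$, we can average $d(gx,gy)$ over all permutations $g$ of the $N$ points. This preserves alignment and the form (1). It does not decrease the margin or increase the diameter. For lower bounds on $\Pi_N$ we may therefore assume that $d$ is *invariant* under permutations.

**Proposition 2** *Let $N=2^k$ with $k\ge1$. An aligned distance of the form (1) on $\Pi_N$ has diameter at least $\gamma N\log N/4$.*

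**Proof 2** Assume that $d$ is invariant. By (1), it is additive along chains. For $x<y$ we have $2d(x,y)=\operatorname{exc}(y,y;x)\ge\gamma$.

Let $\pi_j$ partition $\{0,1\}^k$ according to the last $k-j$ coordinates. A chain of $N/2$ steps leads from $\pi_0$ to $\pi_1$, so $d(\pi_0,\pi_1)\ge\gamma N/4$. For $1\le j<k$, obtain $\pi_j'$ from $\pi_j$ by exchanging coordinates $j$ and $j+1$. This exchange fixes $\pi_{j-1}$ and $\pi_{j+1}$, and $\pi_j\wedge\pi'_j=\pi_{j-1}$. Hence
$$2d(\pi_{j-1},\pi_j)=d(\pi_j,\pi_j')\le2d(\pi_j,\pi_{j+1}).$$
Each of the $k$ steps from $\pi_0$ to $\pi_k$ thus has length at least $\gamma N/4$. ∎

**Example 1** On flat atoms, the distance of [11] reduces to (1) with $\sigma=\sum_B|B|^2$, where $B$ ranges over the blocks. Merging two singletons costs 2, so its margin is at most 4. Its diameter is at least $N^2-N$. The variation of information corresponds, up to scale, to $\sigma=\sum_B|B|\log|B|$, so Proposition 2 applies to it too.

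### 4.2 The metric space

We regard an atom as a term whose root is the predicate, and the artificial atom as a single variable. Let $Pos(x)$ be the set of positions of $x$, and $Fun(x)$ the set of non-variable positions. Let $\pi(x)$ be the partition of $Pos(x)$ which groups the positions carrying equal subterms. Define
$$r(x)=|Fun(x)|+\sum_{B\in\pi(x)}(|B|-1),\qquad H(x)=\sum_{B\in\pi(x)}|B|\,\ell(|B|),$$
where $\ell(1)=0$ and $\ell(k)=7+\log\log k$ for $k\ge2$.

Let $\tilde H(x)$ be an integer between $H(x)$ and $H(x)+2$, computed in polynomial time from the block sizes by a fixed rule. Put $\Phi=\tilde H+13r$ and
$$q(x,y)=\begin{cases}0&\text{if }x\le y,\\ \Phi(x)-r(x\wedge y)&\text{otherwise,}\end{cases}\qquad d(x,y)=q(x,y)+q(y,x).\tag{2}$$

Unlike (1), this distance is not additive along chains. The amount $\Phi(x)-r(x)$ is paid once for generalising $x$ at all, however far we generalise it.

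**Proposition 3** *The function (2) has the properties in Theorem 1(a).*

**Proof 3** We check the hypotheses of Proposition 8 (see Appendix).

Let $z=x\theta$. Then $Fun(x)\subseteq Fun(z)$ and $Pos(x)\subseteq Pos(z)$. Extend $\pi(x)$ to $Pos(z)$ by singletons, which changes neither $r(x)$ nor $H(x)$. The extended partition refines $\pi(z)$, so $r(x)\le r(z)$ and $H(x)\le H(z)$. If $r(x)=r(z)$, the non-variable positions and the partitions coincide, and $\theta$ is a renaming on $x$. Thus $r$ is strictly increasing. It follows that $\Phi$ is increasing, and clearly $\Phi\ge3r$.

Now let $x,y<z$ and $m=x\wedge y$. For a function $f$, write $\partial f=2f(z)-f(x)-f(y)$. We claim that
$$\partial H+11\,\partial r\ge r(x)+r(y)-2r(m).\tag{3}$$
Since $x$ and $y$ have a common instance, their symbols agree at common non-variable positions. Plotkin's algorithm then gives
$$Pos(m)=Pos(x)\cap Pos(y),\qquad Fun(m)=Fun(x)\cap Fun(y).$$
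Two positions of $m$ carry equal subterms exactly when they do so in both $x$ and $y$. Hence $\pi(m)=\pi(x)\wedge\pi(y)$ on $Pos(z)$.

The $Fun$ terms satisfy (3), because $|Fun(x)|+|Fun(y)|\le|Fun(z)|+|Fun(m)|$. We treat the other terms one block of $\pi(z)$ at a time. Suppose that the block splits into $\alpha$, $\beta$ and $\nu$ blocks of $\pi(x)$, $\pi(y)$ and $\pi(m)$, respectively. It contributes $2\nu-\alpha-\beta$ to the right side of (3), and $\alpha+\beta-2$ to $\partial r$.

If $\alpha=\beta=1$, all its contributions vanish. Otherwise $\alpha+\beta\ge3$, and by Proposition 9 the block contributes at least $2\nu-14$ to $\partial H$. Its contribution to the left side is then at least $2\nu-3\ge2\nu-\alpha-\beta$. This proves (3).

Since $\partial\tilde H\ge\partial H-4$ and $\partial r\ge2$, we get $\partial\Phi\ge r(x)+r(y)-2r(m)$. By Proposition 8, $d$ is an aligned distance with $\gamma\ge2$.

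Finally, an atom of size at most $n$ has $r\le2n$, and hence $\Phi\le n\log\log n+34n$. Every quantity in (2) is an integer computable in polynomial time. ∎

### 4.3 The lower bound

For an invariant distance on $\Pi_N$ and a divisor $k$ of $N$, let $a(k)$ be the distance from $\hat0$ to a partition whose blocks all have size $k$. The idea is that squaring $k$ increases $a(k)$ by almost $\gamma N/2$.

**Proposition 4** *The bound in Theorem 1(b) holds.*

**Proof 4** Put $k_j=2^{2^j}$, and let $J\ge1$ be the largest index with $k_J^3\le n$. Then $J>\log\log n-3$. Put $K=k_J$ and $N=K\lfloor(n-1)/K\rfloor$. We have $N\ge n-n^{1/3}$ and $N/K\ge K^2-1>K$.

Flat atoms of arity $N$ have size at most $n$. Restrict $d$ to them and make it invariant. For $j<J$, Proposition 10 gives
$$a(k_{j+1})\ge a(k_j)+\frac{\gamma N}2\Big(1-\frac2{k_j}\Big).$$
As $\sum_j2/k_j<2$, it follows that $2a(K)\ge\gamma N(J-2)$.

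Arrange the points in $K$ rows and $N/K$ columns. The columns and the cyclic diagonals form two partitions with blocks of size $K$ and meet $\hat0$. By (A1), their distance is $2a(K)$. ∎

The order of growth is the same if the signature has only a unary predicate and a binary function symbol. The atoms $p(f(X_{i_1},f(X_{i_2},\ldots)))$ give a copy of $\Pi_N$ in size $2N$, and the same proof applies.

## 5 Aligned distances for clauses

Let $\mathcal H$ be the class of function-free definite clauses with a nullary head $h$, whose bodies use unary predicates $s,t$ and binary predicates $e_1,e_2,e_3$. These clauses are not recursive, so implication and subsumption coincide on them.

**Theorem 2**

*(a) Every aligned distance on a class of clauses which contains $\mathcal H$ and is closed under lgg satisfies*
$$D(9k+27)\ge\gamma\,(k!/2-1)\quad\text{for all }k\ge5,$$
$$D(9k+27)\ge\gamma\,2^{(k-1)!/4}\quad\text{for infinitely many }k.$$

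*(b) On the clauses over any finite signature, there is a computable integer-valued aligned distance with $D(n)\le2^{2^{O(n\log n)}}$.*

For part (a), we identify a configuration which forces large distances, and then find it among short clauses.

### 5.1 Independent pairs

**Definition 3 (Independent pairs)** Pairs $(c_i^0,c_i^1)$, $i=1,2,\ldots$, in a meet-semilattice are *independent over $o$* if:

1. $c_i^0\wedge c_i^1=o$ for every $i$;
2. $\bigwedge_{i\in I}c_i^{\varepsilon_i}\neq o$ for every finite non-empty $I$ and every $\varepsilon\in\{0,1\}^I$.

**Proposition 5** *Let $d$ be aligned with margin $\gamma>0$, and let $L_i=d(c_i^0,c_i^1)$ for an infinite sequence of independent pairs. Then any $M$ of the numbers $L_i$ have average at least $\gamma(M-1)$. Moreover, $\sum_i2^{-i}L_i=\infty$.*

**Proof 5** For finite non-empty $I$, let $V(I)$ be the average of $d(o,\bigwedge_{i\in I}c_i^{\varepsilon_i})$ over all $\varepsilon$. By (A1), $V(\{i\})=L_i/2$. Write $I+i$ for $I\cup\{i\}$. We claim that, for distinct $i,j\notin I$, with $I$ possibly empty,
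$$V(I+i+j)\le\frac{V(I+i)+V(I+j)}2-\frac\gamma2.\tag{4}$$

Fix $\varepsilon$ on $I$. For $a,b\in\{0,1\}$, let $x_a$ be the meet of the chosen elements with $c_i^a$, and $y_b$ their meet with $c_j^b$. Put $m_{ab}=x_a\wedge y_b$. Since $m_{ab}>o$, the margin and (A1) give
$$d(o,x_a)+d(o,y_b)-\gamma\ge d(x_a,m_{ab})+d(y_b,m_{ab}).\tag{5}$$
Since $m_{a0}\wedge m_{a1}=o$, the triangle inequality and (A1) give
$$d(x_a,m_{a0})+d(x_a,m_{a1})\ge d(m_{a0},m_{a1})=d(o,m_{a0})+d(o,m_{a1}).$$
The same holds for $y_b$, $m_{0b}$ and $m_{1b}$. Summing (5) over $a,b$ therefore yields
$$2\sum_ad(o,x_a)+2\sum_bd(o,y_b)-4\gamma\ge2\sum_{a,b}d(o,m_{ab}).$$
Divide by 8 and average over $\varepsilon$ to obtain (4).

Now fix $M$ indices, and let $v_l$ be the average of $V$ over their $l$-element subsets. By (4), $v_{l+1}\le v_l-\gamma/2$ for $1\le l<M$. As $v_M\ge0$, we get $2v_1\ge\gamma(M-1)$. This is the first assertion.

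For the second, put $I_l=\{1,\ldots,l\}$ and
$$P_l=\sum_{j>l}2^{l-j}\,V(I_l+j)\qquad(l\ge0).$$
Apply (4) with $I=I_l$ and $i=l+1$ to each term of $P_{l+1}$. This gives
$$P_{l+1}\le\frac12V(I_{l+1})+\sum_{j>l+1}2^{l-j}V(I_l+j)-\frac\gamma2=P_l-\frac\gamma2.$$
If $P_0$ were finite, some $P_l$ would be negative, which is impossible. Hence $\sum_j2^{-j}L_j=2P_0=\infty$. ∎

### 5.2 Short independent clauses

For each $k\ge5$, fix two generators $\tau_1,\tau_2$ of the alternating group $A_k$ acting on $\{0,\ldots,k-1\}$. Let $\tau_3$ be any element of $A_k$. List all choices $(k,\tau_3)$ by increasing $k$. For the $i$-th choice and $\varepsilon\in\{0,1\}$, define
$$B_i^\varepsilon=\{e_l(X_j,X_{\tau_l(j)}):1\le l\le3,\ 0\le j<k\}\cup\{s(X_0),t(X_\varepsilon)\},$$
$$O=\{e_l(U,U),\,e_l(W,W):1\le l\le3\}\cup\{s(U),t(W)\}.$$
Our clauses are
$$c_i^\varepsilon=(h\leftarrow O\cup B_i^\varepsilon),\qquad o=(h\leftarrow O).$$
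The clause $c_i^\varepsilon$ has size at most $9k+27$. We can view $B_i^\varepsilon$ as an automaton with initial state $0$ and final state $\varepsilon$.

**Proposition 6** *The pairs $(c_i^0,c_i^1)$ are independent over $o$.*

**Proof 6** For these clauses, subsumption is homomorphism of bodies and the *lgg* is their direct product [9, 6]. The variables of a product are tuples, and a literal is present when it is present in every coordinate.

Call a body *linked* if some connected component, ignoring the direction of edges, contains both an $s$-variable and a $t$-variable. A body maps into $O$ exactly when it is not linked. Indeed, each component must go wholly to $U$ or wholly to $W$, and the loops accommodate all binary literals. Also, $o$ subsumes every $c_i^\varepsilon$. Hence a meet of these clauses equals $o$ exactly when the product of their bodies is not linked.

Consider $c_i^0\wedge c_i^1$. A component of the product projects into one component of each factor. If it contains both marks, these must be $B_i^0$ and $B_i^1$. The marked variables are then $(X_0,X_0)$ and $(X_0,X_1)$. But every edge applies the same permutation to both coordinates, so no edge joins a diagonal pair to a non-diagonal pair. The product is therefore not linked.

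Now fix $I$ and $\varepsilon$. Let $F$ be the free group on three generators, and let $\varphi_i:F\to A_{k_i}$ send them to the three permutations of the $i$-th choice. These maps are surjective. Their kernels are also distinct:

- For different $k$, the quotients have different orders.
- For equal $k$, write $\tau_3$ as a word in $\tau_1,\tau_2$. This relation fails for every other choice of $\tau_3$.

By Proposition 11, some $g\in F$ satisfies $\varphi_i(g)(0)=\varepsilon_i$ for all $i\in I$. The word $g$ describes a walk in the product, with inverse letters traversing edges backwards. This walk joins the $s$-variable $(X_0)_{i\in I}$ to the $t$-variable $(X_{\varepsilon_i})_{i\in I}$. The product is therefore linked. ∎

**Proof of Theorem 2(a)** We may assume $\gamma>0$. There are $k!/2$ pairs with parameter $k$, so the first bound follows from Propositions 5 and 6.

Since $\sum_i2^{-i}L_i$ diverges, $L_i\ge\gamma2^{i/2}$ for infinitely many $i$. These indices involve infinitely many parameters $k$. An index with parameter $k\ge6$ exceeds $(k-1)!/2$, which gives the second bound. ∎

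**Corollary 1** *No integer-valued aligned distance on $\mathcal H$ can be written in binary within $2^{o(n\log n)}$ steps for all pairs of clauses of size at most $n$. This holds even with an oracle for subsumption.*

Indeed, for infinitely many $n$, some value has $2^{\Omega(n\log n)}$ digits.

### 5.3 The metric space

To match the lower bound, we add one bounded term to the distance for each element of the semilattice. Each term vanishes on all earlier elements.

**Proposition 7** *Let a meet-semilattice $S$ be listed as $p_1,p_2,\ldots$, with every initial segment closed under meets. Then $S$ has an integer-valued aligned distance such that $d(x,y)\le2k$ for $x,y\in\{p_1,\ldots,p_k\}$.*

**Proof 7** For sets $P,Q$, let $\delta(P,Q)$ be 0 if they are equal, 1 if one strictly contains the other, and 2 otherwise. This is a metric, and $P\cap Q$ is between $P$ and $Q$.

For $p\in S$, let $R_p$ be the set of $u\le p$ such that $[u,p]$ contains no element earlier than $p$. Call $x$ *blocked at $p$* if $[p,x]$ contains an element earlier than $p$. Anything above a blocked element is blocked. Define
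$$T_p(x)=\begin{cases}\emptyset&\text{if $x$ is blocked at $p$},\\ \{u\in R_p:u\le x\}&\text{otherwise,}\end{cases}$$
$$d(x,y)=\sum_{p\in S}\delta(T_p(x),T_p(y)).$$

*The bound.* Let $x$ be earlier than $p$. If $p\le x$, then $x$ is blocked. Otherwise $x\wedge p$ is earlier than $p$, so no $u\le x$ belongs to $R_p$. In both cases $T_p(x)=\emptyset$. Thus at most $k$ terms are non-zero for $x,y\in\{p_1,\ldots,p_k\}$. Symmetry and the triangle inequality hold term by term.

*Condition (A1).* Put $m=x\wedge y$ and fix $p$.

- If neither $x$ nor $y$ is blocked, then $T_p(m)=T_p(x)\cap T_p(y)$.
- If both are blocked, the meet of the two witnesses is earlier than $p$ and lies in $[p,m]$. All three sets are empty.
- If only one is blocked, say $x$, then $p\le x$ and $m$ is not blocked. Hence $T_p(m)=T_p(y)$.

In every case, $T_p(m)$ is between $T_p(x)$ and $T_p(y)$.

*Condition (A2).* Suppose $m\not\le z$. Let $p$ be the earliest element of $[m,x]\cup[m,y]$, and assume by symmetry that $p\le x$. By this choice, $m\in R_p$ and neither $x$ nor $y$ is blocked at $p$. Hence
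$$m\in T_p(y)\subseteq T_p(x)=R_p,\qquad m\notin T_p(z).$$
The term for $p$ contributes at least $1+1-1$ to the excess. No term contributes a negative amount, so $\operatorname{exc}(x,y;z)\ge1$.

Taking $y=x$ shows that $d(x,z)>0$ whenever $x\not\le z$. Thus distinct elements have positive distance. ∎

**Proof of Theorem 2(b)** Up to renaming, there are $2^{O(n\log n)}$ clauses of size at most $n$. Their closure $G_n$ under meets therefore has at most $2^{2^{O(n\log n)}}$ elements. List $G_n\setminus G_{n-1}$ after $G_{n-1}$, placing each element before those it strictly subsumes.

Every initial segment is closed under meets. Indeed, if $x\in G_n\setminus G_{n-1}$ and $y\in G_n$, then $x\wedge y$ lies in $G_n$ and is listed no later than $x$. Proposition 7 now gives $D(n)\le2|G_n|$.

The list is computable because subsumption is decidable. A non-empty $T_p(x)$ has greatest element $x\wedge p$, and it is contained in $T_p(y)$ exactly when $x\wedge p\in T_p(y)$. Thus emptiness and inclusion of these sets are decidable, and $d$ is computable. ∎

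## 6 Conclusions and future work

Estruch et al. found that the *lgg* agrees with one distance between atoms and disagrees with one distance between clauses. We have shown that a gap between atoms and clauses persists among all aligned distances. In units of the margin, the optimal diameter for atoms is asymptotically $n\log\log n$. For clauses, doubly exponential values are sufficient, and they are necessary infinitely often. This supports the decision in [4] to change the operator.

Three questions remain. First, our doubly exponential bound holds for infinitely many sizes, and we have not determined the best bound valid for every large size. Secondly, its proof uses the *lgg* of many short clauses, which can be very long. The margin could instead be required only for clauses of bounded size. Thirdly, our distances are real-valued and identify equivalent clauses. Theorem 2 does not cover lexicographically ordered values, or distances which separate equivalent clauses. The matching distance used in [4] has both features.

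## 7 Appendix

**Proposition 8** *Let $S$ be a meet-semilattice, let $r:S\to\{0,1,2,\ldots\}$ be strictly increasing, and let $\Phi\ge3r$ be increasing. Suppose that, whenever $x,y<z$,*
$$2\Phi(z)-\Phi(x)-\Phi(y)\ge r(x)+r(y)-2r(x\wedge y).$$
*Then (2) defines an aligned distance with $\gamma\ge2$.*

**Proof 8** Put $m=x\wedge y$. We always have $0\le q(x,y)\le\Phi(x)-r(m)$, and $q(x,y)>0$ if $x\not\le y$. Thus $d$ is symmetric and vanishes exactly on the diagonal. Also $d(x,m)=q(x,y)$ and $d(y,m)=q(y,x)$, which gives (A1).

It remains to show that $E=\operatorname{exc}(x,y;z)$ is non-negative, and at least 2 when $m\not\le z$. We may assume $z\notin\{x,y\}$. Up to symmetry there are three cases, and $m\not\le z$ can occur only in the first.

*Case 1: $x\not\le z$ and $y\not\le z$.* We have $q(z,y)\ge r(x\wedge z)-r(m\wedge z)$. Indeed, the right side is zero if $z\le y$, and otherwise $q(z,y)\ge2r(z)$. Consequently
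$$q(x,z)+q(z,y)-q(x,y)\ge r(m)-r(m\wedge z).$$
Adding the symmetric inequality gives $E\ge2(r(m)-r(m\wedge z))$, as required.

*Case 2: $x<z$ and $y\not\le z$.* Here $q(x,z)=0$ and
$$q(z,x)\ge2r(z),\qquad q(y,z)-q(y,x)\ge-r(z),\qquad q(z,y)-q(x,y)\ge-r(z).$$
The last inequality is immediate if $x\le y$. Otherwise $z\not\le y$, and it follows from $\Phi(z)\ge\Phi(x)$. Adding the three gives $E\ge0$.

*Case 3: $x,y<z$.* By hypothesis,
$$E\ge2\Phi(z)-r(x)-r(y)-\big(\Phi(x)+\Phi(y)-2r(m)\big)\ge0.\qquad∎$$

**Proposition 9** *Take two partitions of $n\ge2$ points. A cell is a non-empty intersection $A\cap B$ of a block of each. If there are $\nu$ cells, then*
$$\sum_{\text{cells}}|A\cap B|\,\big(2\ell(n)-\ell(|A|)-\ell(|B|)\big)\ge2\nu-14.$$

**Proof 9** For each cell, put
$$c=|A\cap B|,\qquad t=|A||B|/n,\qquad G=2\ell(n)-\ell(|A|)-\ell(|B|).$$
Let $\lambda=2/(\ln2\,\ln n)<5$ and $\omega=cG+\lambda(t-c)$. Since $\sum t\le n=\sum c$, we have $\sum cG\ge\sum\omega$. It suffices to show that $\omega\ge2$, except on at most seven cells where $\omega\ge0$.

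If $A$ or $B$ is a singleton, then $c=1$ and $G\ge7$, so $\omega\ge2$.

Otherwise put $u=\ln(n/t)$. The arithmetic–geometric mean inequality for $\ln|A|$ and $\ln|B|$ gives
$$G\ge-2\log\Big(1-\frac{u}{2\ln n}\Big)=2-2\log\Big(1+\frac{\ln t}{\ln n}\Big).$$
Applying $\ln(1+v)\le v$ to these two expressions, we obtain
$$G\ge\lambda u/2,\qquad G\ge2-\lambda\ln t\ge2-\lambda(t-1).$$

If $G\ge\lambda$, then $\omega=c(G-\lambda)+\lambda t\ge G-\lambda+\lambda t\ge2$.

If $G<\lambda$, then $u<2$, so $t>n/e^2>n/8$. There are at most seven such cells. For each of them, $c\le\sqrt{|A||B|}=te^{u/2}$. Hence $t\ge c(1-u/2)$, and $\omega\ge c\lambda u/2+\lambda(t-c)\ge0$. ∎

**Proposition 10** *Let $N=k^2w$, with integers $k\ge2$ and $w>k^2$. An invariant aligned distance on $\Pi_N$ with margin at least $\gamma\ge0$ satisfies*
$$a(k^2)\ge a(k)+\frac{\gamma N}2\Big(1-\frac2k\Big).$$

**Proof 10** Arrange the points in $k^2$ rows and $w$ columns, with columns numbered modulo $w$. Divide the rows into $k$ *bands* of $k$ consecutive rows. We use three partitions:

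- $Z$ is the partition into columns.
- $X$ splits each column according to the band.
- $X'$ splits each column according to the position within the band.

We have $X\wedge X'=\hat0$, and some permutation fixes $Z$ and exchanges $X$ with $X'$. Therefore
$$2a(k)=d(X,X')\le2d(X,Z).\tag{6}$$

Build a chain from $\hat0$ to $X$ as follows. Go from top to bottom through the rows which are not first in their band. In each such row, attach every point to the block of the point above it. Do this in columns $1,\ldots,w-2$ one at a time, and then in the last two columns together. The chain has $(k^2-k)(w-1)\ge N(1-2/k)$ steps.

Consider a step $z<m$, after which the current row is attached in columns $1,\ldots,j$. Thus $j\le w-2$ or $j=w$. Define a permutation $g$ which moves points within their rows:

1. It fixes the earlier rows of the current band pointwise. It also fixes the first $j$ points of the current row.
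2. If $j<w$, it permutes the other points of the current row by the cycle $(j+1,\ldots,w)$. Each moves by $1$ or $j+1$ modulo $w$, and neither amount is zero.
3. It rotates each earlier band and each later row by its own amount. These amounts are distinct and lie outside $\{0,1,j+1\}$ modulo $w$.

The last rule needs at most $k^2-2\le w-3$ amounts, so the choice is possible.

The permutation $g$ fixes both partitions $z$ and $m$. Two points of one column move by the same amount exactly when they lie in the same block of $m$. Hence $Y=g^{-1}Z$ satisfies $Z\wedge Y=m$. By invariance, $d(z,Y)=d(z,Z)$ and $d(m,Y)=d(m,Z)$. Since $m\not\le z$, the margin and (A1) give
$$2d(z,Z)\ge d(Z,Y)+\gamma=2d(m,Z)+\gamma.$$
Summing along the chain yields $d(\hat0,Z)\ge d(X,Z)+\frac{\gamma N}{2}(1-2/k)$. Now apply (6). ∎

The last proposition is a classical fact going back to Hall [5]. We include its proof for completeness.

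**Proposition 11** *Let $\varphi_i:F\to\Gamma_i$ be finitely many surjective homomorphisms onto non-abelian simple groups, with distinct kernels $N_i$. Then the joint map $F\to\prod_i\Gamma_i$ is surjective.*

**Proof 11** Fix $i$. The kernels are distinct maximal normal subgroups. For $j\ne i$, the image $\varphi_i(N_j)$ is therefore a non-trivial normal subgroup, and so equals $\Gamma_i$.

If two normal subgroups of $F$ map onto $\Gamma_i$, so does their intersection. Indeed, it contains their commutator subgroup, whose image is $[\Gamma_i,\Gamma_i]=\Gamma_i$. Hence $\bigcap_{j\ne i}N_j$ maps onto $\Gamma_i$. The image of the joint map thus contains every factor of the product. ∎
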